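# Fully Tight Noise for Differential Privacy: Existence and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate canonical noise distribution (CND) must attain its $f$-differential privacy guarantee at one shift. Awan and Dong suggested requiring this at every unit vector of the sensitivity norm, and observed that Gaussian noise does so for elliptical norms. We call such noise *fully tight*. We construct fully tight noise for $\mu$-Gaussian differential privacy ($\mu$-GDP) under every norm on $\mathbb R^d$, $d\ge2$, without imposing the symmetry and monotone likelihood ratio conditions of a CND. Two lower bounds show what full tightness costs. Under $\ell_\infty$-sensitivity and for $\mu\le1$, the optimal variance per coordinate is $2^{\Theta(d)}/\mu^2$, compared with $d/\mu^2$ for Gaussian noise. If monotone likelihood ratios are required, the norm must be twice continuously differentiable away from zero and within Banach–Mazur distance $(1+C\mu)^2$ of Euclidean, for an absolute constant $C$. We also characterize the high-dimensional limits of fully tight guarantees, and show that Laplace-DP has no fully tight noise when $d\ge2$.

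## 1 Introduction

Differential privacy (DP), introduced by Dwork et al. (2006), is most often achieved by adding noise to a statistic. The $f$-DP framework of Dong et al. (2022) records the resulting guarantee as a *tradeoff function*, so one can ask whether the noise uses exactly the privacy budget it was given. The canonical noise distributions (CNDs) of Awan and Vadhan (2023) do this in one dimension.

Awan and Dong (2022) extended CNDs to $\mathbb R^d$. They showed that pure DP has no multivariate CND, that Laplace-DP has one for $\ell_1$- and $\ell_\infty$-sensitivity, and that GDP has one for every norm. Their definition asks for tightness at a single shift, and much of the budget may go unused at the others. For example, $N(0,d\mu^{-2}I)$ is a CND for $\mu$-GDP under $\ell_\infty$-sensitivity, but a shift along a coordinate axis uses only $\mu/\sqrt d$.

In their Remark 4.5, they identify tightness at every unit vector as a possible improvement, and note that it holds for elliptical norms. We call this property *full tightness* and study two questions:

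> 1. When does fully tight noise exist?  2. What does it cost?

**Our Contributions** Throughout, $d\ge2$ and $C$ denotes an absolute constant, which may change from line to line. We prove that $\mu$-GDP has fully tight noise for every norm and every $\mu>0$. The noise need not be symmetric or have monotone likelihood ratios. The same construction works for the composition of two $(\epsilon,0)$-DP guarantees, and it identifies the limits of fully tight guarantees as $d\to\infty$. In contrast, Laplace-DP has no fully tight noise for any norm.

We then prove two lower bounds. Under $\ell_\infty$-sensitivity, fully tight noise for any fixed nondegenerate tradeoff function has variance $\Omega(2^d)$ in each coordinate. For $\mu$-GDP with $\mu\le1$, our construction matches this up to the base of the exponent.

The second bound concerns $\mu$-GDP noise with monotone likelihood ratios in all directions. As $\mu\to0$, no such noise uses asymptotically more of the budget in its least used direction than the best Gaussian does. It follows that only elliptical norms have fully tight CNDs for arbitrarily small $\mu$, and that $\ell_1$ and $\ell_\infty$ have none for any $\mu$.

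**Organization** Section 2 fixes notation. Section 3 treats existence, and Section 4 gives the lower bounds. Section 5 discusses what remains open. Complete proofs are in the Appendix.

**Related Work** The optimality results of Awan and Vadhan (2023) and Awan and Ramasethu (2023) concern one-dimensional CNDs. Under Euclidean sensitivity, a random rotation equalizes all directions at no cost in mean squared error or worst-case privacy (see Wei et al., 2026). Our variance bound shows that equalizing the directions of the cube is exponentially expensive.

Dong et al. (2021) showed that certain log-concave distributions have approximately Gaussian tradeoff functions in most Euclidean directions, with a parameter given by the Fisher information. We also use Fisher information, but we must derive its existence without log-concavity. For uniform noise on a convex body, the level sets of the total variation distance bound the *convolution bodies* of convex geometry (Meyer et al., 1993). We know of no earlier fully tight GDP noise for a non-elliptical norm.

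We borrow several classical ideas. The variance bound is a finite-difference argument in the style of Chapman and Robbins (1951), whose inequality was applied to DP by Nikolov and Tang (2023). Lemma A.1 joins cycles as in the construction of universal cycles (Jackson, 1993). The necessity part of Theorem 3.3 is the sampling argument behind finite de Finetti theorems (Diaconis and Freedman, 1980).

## 2 Differential privacy background

We follow the convention of Awan and Dong (2022) and write
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ \mathbb E_P\phi\le1-\alpha\},$$
where $\phi$ ranges over tests. A tradeoff function $f=T(P,Q)$ is *symmetric* if it equals $T(Q,P)$. The tradeoff functions of $\mu$-GDP and $\epsilon$-Laplace-DP are
$$G_\mu=T(N(0,1),N(\mu,1)),\qquad L_\epsilon=T(\mathrm{Laplace}(0,1),\mathrm{Laplace}(\epsilon,1)).$$
Pure DP corresponds to $f_{\epsilon,0}$, the tradeoff function of randomized response.

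We use three standard facts (see Dong et al., 2022).

1. *Blackwell's theorem.* $T(P,Q)\ge T(P',Q')$ if and only if $(P,Q)$ is a post-processing of $(P',Q')$. The tradeoff function also determines the law of the likelihood ratio.
2. *Group privacy.* If $T(P,Q)\ge G_\mu$ and $T(Q,R)\ge G_\nu$, then $T(P,R)\ge G_{\mu+\nu}$.
3. *Privacy profiles.* For symmetric $f=T(P,Q)$, let $H_f(\gamma)=\int(dP-\gamma\,dQ)_+$ for $\gamma\ge1$. For $N$ with density $g$, let $H_u(\gamma)=\int(g(x)-\gamma g(x+u))_+dx$. Then $T(N,N+u)\ge f$ if and only if $H_u,H_{-u}\le H_f$, and $T(N,N+u)=f$ if and only if $H_u=H_{-u}=H_f$.

Limits of symmetric tradeoff functions always mean pointwise limits of their profiles. The *affinity* of $f$ is $\rho_f=\int\sqrt{dP\,dQ}$. We call $f$ *nondegenerate* if $0<\rho_f<1$, which excludes only $f=0$ and $f=\mathrm{Id}$. The affinity of $G_\mu$ is $e^{-\mu^2/8}$.

### 2.1 Canonical and fully tight noise

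**Definition 2.1** (Awan and Dong, 2022)**.** Let $f$ be a symmetric tradeoff function. A random vector $N$ with density $g$ is a *CND* for $f$ and the norm $\|\cdot\|$ if

1. $T(N,N+u)\ge f$ whenever $\|u\|\le1$,
2. equality holds for at least one such $u$,
3. for each $u$ giving equality and each $w$, the ratio $g(w+tu-u)/g(w+tu)$ is non-decreasing in $t$ where it is defined,
4. $g(x)=g(-x)$ for all $x$.

**Definition 2.2.** A random vector $N$ with a density is *fully tight* for $f$ and $\|\cdot\|$ if it satisfies property 1, with equality for every $\|u\|=1$. It is *monotone* if the ratio in property 3 is non-decreasing for every $\|u\|=1$ and every $w$.

Every fully tight CND is monotone, and so is every log-concave distribution.

## 3 Existence of fully tight noise

### 3.1 Fully tight noise for GDP

We prove that the tradeoff function can be held exactly constant on a thick shell of shifts. After rescaling, this shell contains the unit sphere of any given norm.

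**Theorem 3.1.** *Let $d\ge2$, $\mu>0$, and let $M\ge1$ be an integer. There is a random vector $N$ with a density on $\mathbb R^d$ such that $T(N,N+u)\ge G_\mu$ for $\|u\|_\infty\le M$, with equality for $1\le\|u\|_\infty\le M$. Consequently, $G_\mu$ has fully tight noise for every norm on $\mathbb R^d$.*

*Proof Sketch.* We make $(g(x),g(x+u))$ look, up to a common factor, like two independent log-normal variables. We split the log-normal law into finitely many pieces and assign one piece to each unit cube. An auxiliary periodic function selects the value within the piece.

Two of the pieces differ only by a factor $\lambda<1$. This lets the density decay geometrically without creating any unwanted pair of values. Errors in the pair frequencies at one radius are corrected at the next, and the total error is exactly zero. ∎

### 3.2 Other tradeoff functions

**Definition 3.2.** A symmetric tradeoff function $f$ is of *de Finetti type* if $H_f(\gamma)=\mathbb E(Y-\gamma Y')_+$, where $Y,Y'\ge0$ have mean one and are conditionally i.i.d. given some random variable.

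For example, $h\otimes h$ is of de Finetti type for every symmetric $h=T(P,Q)$, where $\otimes$ denotes mechanism composition. One takes $Y,Y'$ to be independent copies of $dQ/dP$ under $P$.

**Theorem 3.3.**

1. *For $\epsilon>0$ and $d\ge2$, the tradeoff function $f_{\epsilon,0}\otimes f_{\epsilon,0}$ has fully tight noise for every norm on $\mathbb R^d$.*
2. *Fix a norm on $\mathbb R^d$ for each $d\ge2$. A symmetric tradeoff function $f$ is the limit of a sequence $(f_d)$, where $f_d$ has fully tight noise for the $d$-th norm, if and only if $f$ is a limit of tradeoff functions of de Finetti type.*

The class in part 2 does not depend on the norms. Part 1 contrasts with Theorem 4.8 of Awan and Dong (2022), by which multivariate $(\epsilon,0)$-DP noise cannot be tight in even one direction.

### 3.3 No fully tight noise for Laplace-DP

**Proposition 3.4.** *For $\epsilon>0$ and $d\ge2$, there is no fully tight noise for $L_\epsilon$ under any norm on $\mathbb R^d$.*

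*Proof Sketch.* Every normed plane contains an equilateral triangle. The atoms of the Laplace likelihood ratio prevent three distributions from having pairwise tradeoff function $L_\epsilon$. ∎

## 4 Lower bounds for fully tight noise

### 4.1 Exponential variance under $\ell_\infty$-sensitivity

**Theorem 4.1.** *Let $d\ge2$, and consider the norm $\|\cdot\|_\infty$ on $\mathbb R^d$.*

1. *If $N$ is fully tight for a nondegenerate $f$, then every coordinate satisfies*
$$\operatorname{Var}(N_i)\ge2^{d-4}\frac{\rho_f^2}{1-\rho_f}.$$
*For $f=G_\mu$, this gives $\operatorname{Var}(N_i)\ge e^{-\mu^2/4}\,2^{d-1}/\mu^2$.*
2. *For $0<\mu\le1$, there is fully tight noise for $G_\mu$ with $\mathbb E\|N\|_\infty^2\le C^d/\mu^2$.*

*Proof Sketch.* The vertices of $\{0,1\}^d$ are pairwise at distance one, so the corresponding translates of $\sqrt g$ form a regular simplex in $L^2$. The averages over two opposite facets of the cube are therefore exponentially close. They are also unit translates of each other, so they must be very spread out. Part 2 tracks the constants in Theorem 3.1. ∎

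The lower bound assumes neither symmetry nor monotonicity. It does rely on very precise tightness. If the affinities at unit shifts only lie in $[\rho,\rho+\eta]$, the proof gives
$$\operatorname{Var}(N_i)\ge\frac{\rho^2}{2^{4-d}(1-\rho)+8\eta}.\tag{1}$$

### 4.2 Fully tight CNDs for GDP require nearly Euclidean norms

Let $D$ be the Banach–Mazur distance from $(\mathbb R^d,\|\cdot\|)$ to Euclidean space. This is the least number such that some elliptical norm satisfies $\|u\|/D\le|u|\le\|u\|$ for all $u$. For $\ell_p^d$ it equals $d^{|1/2-1/p|}$.

**Theorem 4.2.** *Let $d\ge2$. Suppose that $N$ has density $g$, is monotone, and satisfies $T(N,N+u)\ge G_\mu$ for $\|u\|\le1$. Then the following hold.*

1. *The function $\sqrt g$ belongs to the Sobolev space $H^1(\mathbb R^d)$, and the Fisher information satisfies*
$$I(u):=4\int(\partial_u\sqrt g)^2\le\mu^2(1+C\mu)^2\|u\|^2.$$
2. *If $T(N,N+u)\le G_\nu$ for every $\|u\|=1$, then $\nu\le(1+C\mu)^2\mu/D$.*
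3. *If $T(N,N+u)$ is the same for every $\|u\|=1$, then the norm is twice continuously differentiable on $\mathbb R^d\setminus\{0\}$.*

*Proof Sketch.* Monotonicity bounds a derivative of $-\log g$ by derivatives one unit away. We apply this twice, averaging over two transversal arcs of the unit sphere. Integration by parts then bounds the derivative by privacy losses for groups of size two. A Fourier argument gives the sharp leading constant, and $\sqrt I$ is the required elliptical norm. ∎

Part 2 is sharp as $\mu\to0$, uniformly over dimensions and norms. Indeed, the Gaussian with $T(N,N+u)=G_{\mu|u|}$ attains $\nu=\mu/D$. Part 1 fails for $d=1$, where the CND for pure DP has a discontinuous density.

Taking $\nu=\mu$ gives the following limits on the proposed improvement.

**Corollary 4.3.** *Let $d\ge2$.*

1. *A norm on $\mathbb R^d$ has fully tight CNDs for $G_\mu$ with arbitrarily small $\mu>0$ if and only if it is elliptical.*
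2. *For every $\mu>0$, there is no fully tight CND for $G_\mu$ under a polyhedral norm, or under $\ell_p$ with $1\le p<2$. There is none under $\ell_p$ with $2<p<\infty$ once $d^{1/2-1/p}>(1+C\mu)^2$.*

## 5 Discussion

The tightness of multivariate GDP noise can be improved from one direction to all directions for every norm. For polyhedral norms this sacrifices monotone likelihood ratios, and for $\ell_\infty$ it also requires exponential variance. The budget that a Gaussian leaves unused in some directions is therefore not evidence that it adds too much noise.

Three questions remain open. For fixed $\mu$, Theorem 4.2 does not exclude a fully tight CND for a smooth, nearly elliptical norm. We have not determined whether the noise in Theorem 3.1 can be made symmetric. Finally, the bases of the exponents in Theorem 4.1 do not match.

## A Appendix

### A.1 A periodic function with pairwise independent values

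**Lemma A.1.** *For each $m\ge1$ there is a sequence $c:\mathbb Z\to\{0,\dots,q-1\}$, with even period $p\le Cm^5$, that has the following property. If $0<|k|\le m$ and $j$ is uniform on either parity class modulo $p$, then $(c(j),c(j+k))$ is uniform on the ordered pairs of distinct colors.*

*Proof.* Choose a prime $q\in[3m,6m]$. Let $\mathcal G$ be the group of invertible affine maps modulo $q$, and let $v$ be the word $(1,\dots,m)$. Arrange the words $\varphi v$, $\varphi\in\mathcal G$, in a cycle. Between each two consecutive words, insert $m$ distinct colors that occur in neither. In the resulting cyclic word $W$, colors at distance at most $m$ differ.

Each image $\varphi W$ contains $v$, starting at a multiple of $2m$. Rotate it to start there. Concatenate these $|\mathcal G|$ words and repeat periodically, so that $p=2m|\mathcal G|^2$.

All the words start with $v$, so concatenation preserves their cyclic pairs at each lag $1\le k\le m$. It also preserves the parity of positions. The images under $\mathcal G$ of one pair of distinct colors list every such pair exactly once. This proves the claim for $k>0$, and reversing pairs proves it for $k<0$. ∎

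Fix $d\ge2$ and $M\ge1$, and apply Lemma A.1 with $m=(4M+1)^d$. Define
$$\iota(z)=\sum_{i=1}^d(4M+1)^{i-1}z_i,\qquad U(x)=2x_1+2\,c\big(\iota(\lfloor2x\rfloor)\big)\,x_2\pmod1,$$
where floors are taken coordinatewise. The function $U$ is uniformly distributed on each cell $z+[0,1)^d$, $z\in\mathbb Z^d$. Moreover, $U(z+x)$ depends on $z$ only through the *residue* $\iota(z)\bmod p$.

**Lemma A.2.** *Let $X$ be uniform on $[0,p)^d$, and let $\Theta_u=(U(X),U(X+u))$.*

1. *If $1/2\le\|u\|_\infty\le M$, then $\Theta_u$ is uniform on $[0,1)^2$.*
2. *If $\|u\|_\infty<1/2$, then every Borel set $E\subset[0,1)^2$ satisfies*
$$\mathbb P\big(\Theta_u\in E,\ \lfloor X+u\rfloor\ne\lfloor X\rfloor\big)\le(1-2^{-d})|E|.$$

*Proof.* Write $2X=z+s$ with $z\in\mathbb Z^d$ and $s\in[0,1)^d$, and let $k=\lfloor s+2u\rfloor$. Then $\|k\|_\infty\le2M$, so $k\ne0$ implies $0<|\iota(k)|\le m$.

Given $s$ and $z\bmod2$, the residue of $z$ is uniform on a parity class. If $k\neq0$, the colors $c=c(\iota(z))$ and $c'=c(\iota(z+k))$ are therefore conditionally a uniform pair of distinct colors. We have
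$$\Theta_u=(s_1+cs_2,\ s_1+c's_2+2u_1+2c'u_2)\pmod1.$$
For fixed $c\ne c'$, this is a translate of a surjective endomorphism of the two-dimensional torus, so it preserves Lebesgue measure.

In case 1, $k\ne0$ for every $s$, and the claim follows. In case 2, $k\in\{-1,0,1\}^d$. The event $\lfloor X+u\rfloor\ne\lfloor X\rfloor$ is determined by $s$ and $z\bmod2$, and it implies $k\ne0$. Its probability given $s$ is $1-2^{-\|k\|_1}\le1-2^{-d}$. Integrating over $s$ proves the bound. ∎

### A.2 Exact balancing of pair frequencies

**Definition A.3.** A *model* consists of a finite alphabet $\Lambda$ and the following data.

- A law $\tau=\sum_{j=1}^Jw_j\,\pi_j\times\pi_j$ on $\Lambda^2$, with marginal $\pi$. The $w_j$ are positive and sum to one, the $\pi_j$ are probability vectors, and $\pi_1$ has full support.
- Functions $y_a:(0,1)\to(0,\infty)$, $a\in\Lambda$, with $\sum_a\pi(a)\int y_a=1$.
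- Letters $\mathsf{hi}$ and $\mathsf{lo}$ with $y_{\mathsf{lo}}=\lambda y_{\mathsf{hi}}$ for some $0<\lambda<1$.

Let $\mathcal S=\{k\in\mathbb Z^d:0<\|k\|_\infty\le M\}$. For a multiple $\ell$ of $(2M+1)p$, let $Q_n=[-n\ell,n\ell)^d\cap\mathbb Z^d$. Define the *shells* $\Omega_n=Q_n\setminus Q_{n-1}$ for $n\ge1$. Write $n(z)$ for the index of the shell containing $z$, and put $\mathcal Z=\sum_z\lambda^{n(z)}<\infty$.

A labeling $a:\mathbb Z^d\to\Lambda$ is *admissible* if $a(z)=\mathsf{lo}$ and $a(z')=\mathsf{hi}$ whenever $z\in\Omega_n$, $z'\in\Omega_{n+1}$ and $z'-z\in\mathcal S$. These requirements are compatible because $\ell>2M$.

Set $b(z,k)=a(z+k)$ if $z$ and $z+k$ lie in the same shell, and $b(z,k)=a(z)$ otherwise. Admissibility gives
$$\lambda^{n(z+k)}y_{a(z+k)}=\lambda^{n(z)}y_{b(z,k)}\qquad(k\in\mathcal S).\tag{2}$$

**Lemma A.4.** *For every model there are $\ell$ and an admissible labeling such that, for all residues $r$, all $k\in\mathcal S$ and all $a,b\in\Lambda$,*
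$$\sum_{z:\,\iota(z)\equiv r}\lambda^{n(z)}\,\mathbf 1\{a(z)=a,\ b(z,k)=b\}=\frac{\mathcal Z}{p}\,\tau(a,b).\tag{3}$$
*One can take $\ell\le C\big(BJ/(\lambda w_1\min\pi_1)\big)^C$, where $B=(2M+1)^dp$.*

*Proof.* **Step 1: removing redundant equations.** Let $A_n(r,k,a,b)$ count the sites of $\Omega_n$ that contribute to (3). We claim that
$$A_n(r,k,a,b)=A_n(r+\iota(k),-k,b,a).\tag{4}$$
For pairs within $\Omega_n$, reversal is a bijection. Pairs leaving $Q_n$ are recorded as $(\mathsf{lo},\mathsf{lo})$, and pairs entering $Q_{n-1}$ as $(\mathsf{hi},\mathsf{hi})$. Each $Q\in\{Q_n,Q_{n-1}\}$ contains all residues equally often, so
$$\#\{z\in Q:\iota(z)\equiv r,\ z+k\notin Q\}=\#\{z\in Q:\iota(z)\equiv r+\iota(k),\ z-k\notin Q\}.$$
This matches the boundary pairs and proves (4).

Let $\chi_0=1,\chi_1,\dots,\chi_{|\Lambda|-1}$ be an orthonormal basis of $L^2(\pi_1)$. These functions are bounded by $\Gamma=(\min\pi_1)^{-1/2}$. Let $\mathcal S^+$ contain one element of each pair $\pm k$ in $\mathcal S$.

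Define a vector $\mathbf s_n\in\mathbb R^{\mathcal I}$ with coordinates
$$\sum_{z\in\Omega_n,\ \iota(z)\equiv r}\chi_i(a(z))\qquad\text{and}\qquad\sum_{z\in\Omega_n,\ \iota(z)\equiv r}\chi_i(a(z))\,\chi_{i'}(b(z,k)),$$
for all $r$, all $i,i'\ge1$ and all $k\in\mathcal S^+$. It depends only on the labels in $\Omega_n$, and $|\mathcal I|\le B|\Lambda|^2$. Let $\mathbf t$ have the corresponding coordinates $p^{-1}\mathbb E_\pi\chi_i$ and $p^{-1}\mathbb E_\tau[\chi_i\otimes\chi_{i'}]$.

It suffices to arrange that
$$\sum_{n\ge1}\lambda^n(\mathbf s_n-|\Omega_n|\mathbf t)=0.\tag{5}$$
To see this, test (3) against the basis $\chi_i\otimes\chi_{i'}$. The case $i=i'=0$ holds because residues are equidistributed in each shell. Every other case follows from (5), either directly or through (4) and the symmetry of $\tau$.

**Step 2: steering one shell.** Put $\kappa=\lambda w_1^2/(2B^2|\mathcal I|\Gamma^2)$. We show that for suitable $\ell$, every $n$ and every $\mathbf v$ with $\|\mathbf v\|_\infty\le\kappa$, some admissible labeling of $\Omega_n$ satisfies
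$$\big\|\mathbf s_n/|\Omega_n|-\mathbf t-\mathbf v\big\|_\infty\le\lambda\kappa.\tag{6}$$

Partition $\Omega_n$ into cubes of side $\ell$. Partition these into *blocks* of length $(2M+1)p$ in the first coordinate and $2M+1$ in the others. A block has $B$ sites and contains all residues equally often.

For each $\alpha\in\mathcal I$, every block contains the sites of some term in the sum defining coordinate $\alpha$. Choose one such term and call it $\chi_\alpha$. Under i.i.d. $\pi_1$ labels, all terms supported in the block, taken over all coordinates, have mean zero and are orthonormal. Since $B\kappa|\mathcal I|\Gamma^2\le w_1$, the function
$$1+\frac B{w_1}\sum_{\alpha\in\mathcal I}\mathbf v_\alpha\chi_\alpha\tag{7}$$
is a probability density with respect to the i.i.d. law. Under (7), the terms supported in the block contribute exactly $B\mathbf v/w_1$ in expectation.

Cut each cube into $J$ slabs made of whole blocks, with the width of slab $j$ within $B$ of $w_j\ell$. Label the blocks independently, using (7) in slab 1 and i.i.d. $\pi_j$ labels in slab $j\ge2$. Then overwrite the labels prescribed by admissibility.

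Before overwriting, a term joining two blocks of slab 1 has expectation at most $(B\kappa/w_1)^2\le\lambda\kappa/2$ in absolute value. Only a fraction $O(dJM/\ell)$ of the sites lie within $2M$ of a slab boundary. Accounting also for the rounding of the widths, we obtain
$$\big\|\mathbb E\mathbf s_n/|\Omega_n|-\mathbf t-\mathbf v\big\|_\infty\le\lambda\kappa/2+CdJB\Gamma^2/\ell.$$

Changing one block changes each coordinate of $\mathbf s_n$ by at most $4B\Gamma^2$. By the Efron–Stein inequality, each coordinate has variance at most $16B\Gamma^4|\Omega_n|$. Since $|\Omega_n|\ge\ell$, some outcome satisfies
$$\|\mathbf s_n-\mathbb E\mathbf s_n\|_\infty/|\Omega_n|\le4\Gamma^2\sqrt{B|\mathcal I|/\ell}.$$
As $d\le B$ and $|\Lambda|\le\Gamma^2$, an $\ell$ of the stated size gives (6).

**Step 3: cancelling the error.** Let $\mathbf e_n$ be the $n$-th partial sum in (5), with $\mathbf e_0=0$ and $\Omega_0=\emptyset$. We maintain the bound
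$$\|\mathbf e_n\|_\infty\le\lambda^{n+1}\kappa|\Omega_n|.$$
Given this bound, $\mathbf v=-\mathbf e_n/(\lambda^{n+1}|\Omega_{n+1}|)$ has norm at most $\kappa$, because the shells grow. Labeling $\Omega_{n+1}$ according to (6) gives the bound for $n+1$. Since $|\Omega_n|$ grows polynomially, $\mathbf e_n\to0$. ∎

### A.3 Proofs for Section 3

For a model and $\gamma\ge1$, define
$$K_\gamma(\theta,\theta')=\sum_{a,b}\tau(a,b)\big(y_a(\theta)-\gamma y_b(\theta')\big)_+,$$
$$K^0_\gamma(\theta,\theta')=\sum_a\pi(a)\big(y_a(\theta)-\gamma y_a(\theta')\big)_+.$$
The model determines a tradeoff function $f$ of de Finetti type by $H_f(\gamma)=\iint K_\gamma$.

**Proposition A.5.** *Suppose that for every $\gamma\ge1$,*

- *(i) $K^0_\gamma\le K_\gamma$ pointwise, and*
- *(ii) $\mathbb EK^0_\gamma(\theta,\theta')\le2^{-d}H_f(\gamma)$ for every coupling of two uniform variables $\theta,\theta'$.*

*Then some $N$ with a density satisfies $T(N,N+u)\ge f$ for $\|u\|_\infty\le M$, with equality for $1\le\|u\|_\infty\le M$. In particular, $f$ has fully tight noise for every norm on $\mathbb R^d$.*

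*Proof.* Take the labeling of Lemma A.4 and define, almost everywhere,
$$g(x)=\mathcal Z^{-1}\lambda^{n(z)}\,y_{a(z)}(U(x)),\qquad z=\lfloor x\rfloor.\tag{8}$$
By (3) and the uniformity of $U$ on each cell, $\int g=1$.

Let $\|u\|_\infty\le M$. Write $x=z+s$ with $s\in[0,1)^d$, and put $k=\lfloor s+u\rfloor\in\mathcal S\cup\{0\}$. To compute $H_u$, fix $s$ and sum over each residue class of $z$. The values $U(x)$ and $U(x+u)$ are constant on such a class. We use (2) and (3) when $k\ne0$, and the marginal of (3) when $k=0$. This gives
$$H_u(\gamma)=\mathbb E\big[K_\gamma(\Theta_u);\ \lfloor X+u\rfloor\ne\lfloor X\rfloor\big]+\mathbb E\big[K^0_\gamma(\Theta_u);\ \lfloor X+u\rfloor=\lfloor X\rfloor\big].$$

Now apply Lemma A.2.

- If $\|u\|_\infty\ge1$, the second event is empty, so $H_u=H_f$.
- If $1/2\le\|u\|_\infty<1$, condition (i) gives $H_u\le H_f$.
- If $\|u\|_\infty<1/2$, the first term is at most $(1-2^{-d})H_f$. Both coordinates of $\Theta_u$ are uniform, so (ii) bounds the second term by $2^{-d}H_f$.

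Finally, the unit sphere of any norm lies in $\{h\le\|u\|_\infty\le Mh\}$ for some $h>0$ and some integer $M$. Then $hN$ is fully tight for that norm. ∎

**Proof of Theorem 3.1.** Let $\sigma=\mu/\sqrt2$. For independent standard normals $Z,Z'$, put $Y=e^{\sigma Z-\sigma^2/2}$ and $Y'=e^{\sigma Z'-\sigma^2/2}$. These are the likelihood ratios of $N(\sigma e_1,I_2)$ and $N(\sigma e_2,I_2)$ against $N(0,I_2)$. Hence
$$H(\gamma):=H_{G_\mu}(\gamma)=\mathbb E(Y-\gamma Y')_+.$$

Write $\phi$ and $\Phi$ for the standard normal density and cdf, and $\bar\Phi=1-\Phi$. Let $t\ge2$ and $1/h$ be positive integers. Partition the line into the two tails beyond $\pm t$ and intervals of length $h$. On each of $[0,h]$ and $[1,1+h]$, split $\phi$ further into the constant $\phi(2)/2$ and a remainder.

This writes $N(0,1)$ as a finite mixture, with weights $\pi(a)$ and component quantile functions $z_a$. Take $\tau=\pi\times\pi$ and $y_a=e^{\sigma z_a-\sigma^2/2}$. The two uniform components serve as $\mathsf{lo}$ and $\mathsf{hi}$, with $\lambda=e^{-\sigma}$. This model has $f=G_\mu$.

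*Condition (i).* Each remainder has a decreasing density, so it is stochastically smaller than the uniform component on the same interval. We can therefore order the letters so that $y_a\le y_b$ pointwise when $a<b$. Write $\Delta_{ab}=(y_a(\theta)-\gamma y_b(\theta'))_+$. Convexity gives $\Delta_{aa}+\Delta_{bb}\le\Delta_{ab}+\Delta_{ba}$. Averaging with weights $\pi(a)\pi(b)$ proves (i).

*Condition (ii).* Write $\gamma=e^{\sigma r}$ with $r\ge0$, and let $\omega(z)=\sigma e^{\sigma z-\sigma^2/2}$. Then
$$(Y-\gamma Y')_+=\int\mathbf 1\{Z'+r<z<Z\}\,\omega(z)\,dz,\qquad H(\gamma)=\int\bar\Phi(z)\Phi(z-r)\,\omega(z)\,dz.$$
In (ii), we instead have $Z=z_a(\theta)$ and $Z'=z_a(\theta')$ with $a\sim\pi$. These are dependent standard normals that lie in the same interval of the partition.

We use $\bar\Phi(z+t)\le e^{-t^2/2}\bar\Phi(z)$ for $z\ge0$. The upper tail contributes at most
$$\int_{t+r}^\infty\bar\Phi\,\omega\le e^{\sigma t-t^2/2}\int_r^\infty\bar\Phi\,\omega\le2e^{\sigma t-t^2/2}H(\gamma).$$
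The lower tail contributes at most
$$\int_{-\infty}^{-t}\Phi(z-r)\,\omega(z)\,dz\le e^{-t^2/2}\int_{-\infty}^0\Phi(z-r)\,\omega(z)\,dz\le2e^{-t^2/2}H(\gamma).$$

The bounded intervals contribute nothing if $r\ge h$, and at most $\sigma h$ otherwise. For $r\le1$, integrating over $[1,2]$ gives $H(\gamma)\ge\sigma e^{-\sigma^2/2}/100$. Altogether,
$$\mathbb EK^0_\gamma\le\big(4e^{\sigma t-t^2/2}+100\,h\,e^{\sigma^2/2}\big)H(\gamma).\tag{9}$$
Choose $t$ and $h$ so that the factor is at most $2^{-d}$, and apply Proposition A.5. ∎

**Proof of Theorem 3.3.** If every $y_a$ is constant, then $K^0_\gamma=0$, and Proposition A.5 applies in every dimension. Part 1 follows by taking the two values $e^{\pm\epsilon}$ of the randomized response likelihood ratio as letters.

For sufficiency in part 2, let $f$ be of de Finetti type. Approximate $Y$ in $L^1$ by a positive, finite-valued function of $Y$, and apply the same function to $Y'$. By Carathéodory's theorem, the resulting joint law is a finite mixture of laws $\pi_j\times\pi_j$. Add with small weight an i.i.d. component of full support, enlarging the set of values to at least two points. Then rescale the values to have mean one.

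This is a model with constant letters, and its profile approaches $H_f$ as the approximation improves. Profiles are 1-Lipschitz, so a diagonal argument over rational $\gamma$ covers limits of de Finetti type functions as well.

For necessity, we use the theorem of Brass (1999) and Dekster (2000): for every $n$, each normed space of sufficiently large dimension contains $n$ points at pairwise distance one. Translating a fully tight noise for $f_d$ by these points gives densities $g_1,\dots,g_n$ with pairwise tradeoff function $f_d$.

Let $X$ have their average density $\bar g$, and let $i,j$ be independent uniform indices. The variables $Y=g_i(X)/\bar g(X)$ and $Y'=g_j(X)/\bar g(X)$ have mean one and are i.i.d. given $X$. Moreover,
$$\mathbb E(Y-\gamma Y')_+=(1-1/n)\,H_{f_d}(\gamma).$$
Letting $d$ and $n$ tend to infinity completes the proof. ∎

**Proof of Proposition 3.4.** By connectedness of the unit sphere, there are unit vectors $u,v$ with $\|u-v\|=1$. Fully tight noise would therefore give densities $g_1,g_2,g_3$ with pairwise tradeoff function $L_\epsilon$.

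Under $g_i$, the ratio $g_j/g_i$ lies in $[e^{-\epsilon},e^\epsilon]$. It has an atom of mass $1/2$ at $e^{-\epsilon}$, an atom of mass $e^{-\epsilon}/2$ at $e^\epsilon$, and no other atoms.

Let $E_j=\{g_j=e^{-\epsilon}g_1\}$ for $j=2,3$. On $E_2\cap E_3$ we have $g_2=g_3$, so this intersection is null. Thus $E_2\cup E_3$ has probability one under $g_1$. On the positive-probability event $\{g_2=e^\epsilon g_1\}$, the event $E_3$ must then hold almost surely. This gives $g_2/g_3=e^{2\epsilon}$, a contradiction. ∎

### A.4 Proof of Theorem 4.1

For part 1, we prove (1) and then set $\eta=0$. We may assume that $i=1$, that $N_1$ has finite variance, and that $\mathbb EN_1=0$. Let
$$F(x)=2^{1-d}\sum_{v\in\{0\}\times\{0,1\}^{d-1}}\sqrt{g(x-v)},\qquad F_\pm(x)=F(x\mp e_1).$$
Distinct vertices of the cube are at distance one. Therefore
$$\langle F,F_\pm\rangle\ge\rho,\qquad\|F\|_2^2\le\rho+\eta+2^{1-d}(1-\rho),$$
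and so $\|F_\pm-F\|_2^2\le2^{2-d}(1-\rho)+2\eta$.

The shifts defining $F$ leave the first coordinate unchanged, so the triangle inequality gives $\|x_1F\|_2\le\sqrt{\operatorname{Var}(N_1)}$. By a change of variables and Cauchy–Schwarz,
$$\rho\le\langle F,F_-\rangle=\int x_1F\,(F_+-F_-)\le2\sqrt{\operatorname{Var}(N_1)}\,\sqrt{2^{2-d}(1-\rho)+2\eta}.$$
This is (1). For $G_\mu$, use $1-e^{-\mu^2/8}\le\mu^2/8$.

For part 2, take the density (8) for $G_\mu$ with $M=1$. When $\mu\le1$, (9) allows $t\le C\sqrt d$ and $h\ge2^{-d}/C$. Thus $\min\pi\ge C^{-d}$. We also have $B\le C^d$, $J=w_1=1$ and $\lambda\ge e^{-1}$, so Lemma A.4 gives $\ell\le C^d$.

On the cells of $\Omega_n$ we have $\|x\|_\infty\le n\ell$, and each $\int y_a$ is at most $1/\min\pi$. Hence
$$\mathbb E\|N\|_\infty^2\le\frac{\ell^2}{\min\pi}\cdot\frac{\sum_nn^2\lambda^n(n^d-(n-1)^d)}{\sum_n\lambda^n(n^d-(n-1)^d)}.$$
Comparing the sums with integrals bounds the last ratio by $\lambda^{-1}\mathbb E(R+1)^2$, where $R$ is gamma distributed with shape $d$ and rate $\sigma$. This is at most $Cd^2/\mu^2$. ∎

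### A.5 Proof of Theorem 4.2

**Lemma A.6.** *Let $d\ge2$ and $\|e\|=1$. There is a signed measure $m_e$ on $\{\|a\|\le2\}$, of total mass zero and total variation at most $C$, with the following property. If $W$ is smooth and*
$$\partial_uW(x)\le\partial_uW(x+u)\quad\text{for all }x\text{ and all }\|u\|=1,\tag{10}$$
*then $\partial_eW(x)\le\int W(x+a)\,dm_e(a)$ for all $x$.*

*Proof.* Work in a plane containing $e$. By Auerbach's lemma, it has coordinates in which $\|v\|_\infty\le\|v\|\le\|v\|_1$. Its unit circle contains the arcs
$$\mathbf p(s)=(s,\alpha(s)),\qquad\mathbf q(t)=(\beta(t),-t),\qquad0\le s,t\le1/2.$$
Here $\alpha$ and $\beta$ are concave and take values in $[1/2,1]$, and their right derivatives lie in $[-2,0]$. In particular,
$$|\det(\mathbf p'(s),\mathbf q'(t))|=1+\alpha'(s)\beta'(t)\ge1.\tag{11}$$

Let $\mathbf p_1,\mathbf p_2$ be the averages of $\mathbf p$ over $J_1=[0,1/4]$ and $J_2=[1/4,1/2]$. Their determinant has absolute value at least $1/8$. Every $v$ in the plane is therefore $l_1(v)\mathbf p_1+l_2(v)\mathbf p_2$, with linear coefficients satisfying $|l_i(v)|\le16\|v\|$. By (10),
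$$\partial_vW(x)\le4\sum_{i=1,2}\ \sum_{\varsigma=\pm1}(\varsigma l_i(v))_+\int_{J_i}\partial_{\varsigma\mathbf p(s)}W(x+\varsigma\mathbf p(s))\,ds.$$
The same argument gives an inequality for $\mathbf q$.

Apply the inequality for $\mathbf p$ with $v=e$, and then apply the inequality for $\mathbf q$ to each integrand. We obtain $\partial_eW(x)\le\mathcal L(W(x+\cdot))$, where the linear functional $\mathcal L$ is a sum of sixteen terms of the form
$$W\longmapsto\int_{J_i}\int_{J_j}k(s)\,\partial_{\mathbf q(t)}W\big(\varsigma\mathbf p(s)+\varsigma'\mathbf q(t)\big)\,dt\,ds.$$
Each $k$ is bounded and Lipschitz, with absolute constants.

Write $\mathbf q(t)=A_1(s,t)\mathbf p'(s)+A_2(s,t)\mathbf q'(t)$. The derivatives $\alpha'$ and $\beta'$ are bounded and monotone. By Cramer's rule and (11), $A_1$ and $A_2$ are bounded by $C$ and have variation at most $C$ in each variable separately.

The function $w(s,t)=W(\varsigma\mathbf p(s)+\varsigma'\mathbf q(t))$ is Lipschitz, and the integrand above equals
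$$k\,(\varsigma A_1\partial_sw+\varsigma'A_2\partial_tw)$$
almost everywhere. Integrate the first term by parts in $s$ and the second in $t$. This gives $|\mathcal L(W)|\le C\sup_{\|a\|\le2}|W(a)|$ for every smooth $W$. Since $\mathcal L(1)=0$, the Riesz representation theorem provides $m_e$. ∎

**Proof of Theorem 4.2.** Norms of random variables below are $L^r(\mathbb P)$ norms.

**Step 1: regularity.** By group privacy, all translates of $N$ are mutually absolutely continuous. Thus $\int_{\{g=0\}}g(x-a)\,dx=0$ for all $a$. Integrating over $a$ shows that $g>0$ almost everywhere.

Put $V=-\log g$ and $\Delta_a=V(N+a)-V(N)$. For $\|a\|\le2$, group privacy and Blackwell's theorem give
$$\mathbb Ee^{t\Delta_a}\le e^{2\mu^2t(t+1)}\qquad(t\ge0\text{ or }t\le-1).$$
For $-1\le t\le0$, Jensen's inequality bounds the left side by one. Taking $t=\pm(2\mu+4\mu^2)^{-1}$ yields $\|\Delta_a\|_4\le C\mu(1+\mu)$. By Fubini's theorem, $V$ is integrable on almost every ball of radius two, and hence locally integrable.

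Monotonicity implies that for $\|u\|=1$ and $t>0$,
$$V(x+u+tu)-V(x+tu)\ge V(x+u)-V(x)\quad\text{for almost every }x.$$
So every mollification of $V$ satisfies (10). Apply Lemma A.6 with $e$ and $-e$, and pass to the limit in distributions. The weak derivative $\partial_eV$ is then a function, and
$$|\partial_eV(x)|\le\int|V(x+a)-V(x)|\,d(|m_e|+|m_{-e}|)(a).$$
Minkowski's inequality gives
$$\|\partial_eV(N)\|_4\le C\mu(1+\mu).\tag{12}$$

By the chain rule along almost every line, $\psi=\sqrt g$ lies in $H^1$, with $\nabla\psi=-\frac12\psi\nabla V$. For each unit $u$, inequality (10) holds for $V$ almost everywhere. Since $I(e)=\mathbb E(\partial_eV(N))^2$, (12) proves part 1 when $\mu\ge1$.

**Step 2: the sharp constant.** Suppose that $\mu\le1$ and $\|u\|=1$. Put $S=\partial_uV$ and $R=g(N-u)/g(N)$. Blackwell's theorem gives $\mathbb E(R-1)^2\le e^{\mu^2}-1$. By (12) and Cauchy–Schwarz,
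$$\mathbb E\big[S(N)^2|R-1|\big]\le C\mu^3.$$

For $b\ge a$ we have $(b-a)^2\le2(b|b|-a|a|)$. Since $S(x+u)\ge S(x)$, it follows that
$$\mathbb E\big(S(N+u)-S(N)\big)^2\le2\,\mathbb E\big[S(N)|S(N)|(R-1)\big]\le C\mu^3.$$
Also, since $(1-\sqrt R)^2\le|R-1|$,
$$\int S(x+u)^2\big(\psi(x+u)-\psi(x)\big)^2dx=\mathbb E\big[S(N)^2(1-\sqrt R)^2\big]\le C\mu^3.$$
As $\partial_u\psi=-S\psi/2$, these two bounds give
$$\int\big(\partial_u\psi(x+u)-\partial_u\psi(x)\big)^2dx\le C\mu^3.$$

Let $\Xi$ have density $(2\pi)^{-d}|\hat\psi|^2$, where $\hat\psi$ is the Fourier transform of $\psi$. By Plancherel's theorem,
$$\rho(u):=\int\psi(x)\psi(x+u)\,dx=\mathbb E\cos\langle\Xi,u\rangle,\qquad I(u)=4\,\mathbb E\langle\Xi,u\rangle^2.\tag{13}$$
These identities hold for every $\mu$ and every $u$. With $\Psi(y)=y^2(1-\cos y)$, the preceding estimate says that $\mathbb E\Psi(\langle\Xi,u\rangle)\le C\mu^3$ for all unit $u$.

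Fix a unit vector $e$ and a plane containing it. Parametrize the unit circle of this plane as $u(s)$, by arc length in the given norm. Its length is at most 8, the perimeter of the enclosing Auerbach square.

For $\xi\in\mathbb R^d$, let $r=\max_s\langle\xi,u(s)\rangle\ge|\langle\xi,e\rangle|$. The map $s\mapsto\langle\xi,u(s)\rangle$ is $r$-Lipschitz and covers $[0,r]$. For $r>0$, this gives
$$\int\Psi(\langle\xi,u(s)\rangle)\,ds\ge\frac1r\int_0^r\Psi(y)\,dy\ge\frac{\min(r^2,r^4)}C.$$
Taking expectations, we obtain $\mathbb E\min(\langle\Xi,e\rangle^2,\langle\Xi,e\rangle^4)\le C\mu^3$.

Finally, $y^2/2\le1-\cos y+\min(y^2,y^4)$, and Blackwell's theorem gives $\rho(e)\ge e^{-\mu^2/8}$. Hence $I(e)\le\mu^2+C\mu^3$, which completes part 1.

**Step 3: distance to Euclidean space.** In part 2 we may assume $\nu>0$, and necessarily $\nu\le\mu$. For unit $u$, (13) gives
$$I(u)\ge8(1-\rho(u))\ge8(1-e^{-\nu^2/8})\ge\frac{\nu^2}{(1+\mu)^2}.$$
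Thus $\sqrt I$ is an elliptical norm whose values on the unit sphere lie between $\nu/(1+\mu)$ and $\mu(1+C\mu)$. It follows that $D\le(1+C\mu)^2\mu/\nu$.

**Step 4: smoothness of the norm.** Since $\psi\in H^1$, the vector $\Xi$ has finite second moments, and $\rho$ is twice continuously differentiable. For unit $u$ and $S=\partial_uV$, integration by parts gives
$$\langle\nabla\rho(u),u\rangle=-\frac14\int\psi(x)\psi(x+u)\,\big[S(x+u)-S(x)\big]\,dx\le0.$$

If equality held, $V(x+u)-V(x)$ would be constant along almost every line parallel to $u$. For almost every $x$, the sequence $(g(x+ku))_{k\in\mathbb Z}$ would then be a positive geometric progression. Its sum would diverge, contradicting $\int g=1$. The radial derivative is therefore strictly negative.

Under the hypothesis of part 3, $\rho$ has a constant value $\rho_0$ on the unit sphere. Thus $t=\|x\|$ is a continuous solution of $\rho(x/t)=\rho_0$ for $x\ne0$. By the implicit function theorem, this solution is twice continuously differentiable. ∎
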